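# Minimax Rates for Regression on Multiple Compositions Observed Through a Fixed Number of Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-contrast regression treats compositions as known, whereas sequencing returns only $N$ reads of each. We determine the minimax risk of estimating the coefficients from $n$ subjects, up to constant factors in the exponent. The number of parts is fixed, the compositions have an unknown nondegenerate law, and the errors are independent of them and sub-Gaussian. The coefficient vector is group sparse, with norm bounded away from zero and infinity. If the active groups carry $d$ free coefficients and $q=2^{d-1}$, then for all sufficiently large $n$ and $N$ the risk is
$$\exp\Big[-\Theta\Big(\min\big\{\log n,\ N^{1-1/q}(\log n)^{1/q},\ N^{q/(q-1)}\big\}\Big)\Big].$$
The same rate governs testing one group when the other groups can carry $d$ coefficients. For $d\ge2$ the model is not identified, but its worst-case ambiguity is superexponentially small in $N$. For almost every coefficient vector, the exponent $q/(q-1)$ of this ambiguity improves to $d/(d-1)$. The upper bound rests on a Schwarz lemma in several variables that is uniform in the coefficients.

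## 1 Introduction

The log-contrast model (Aitchison and Bacon-Shone, 1984) is the standard way to regress a response on a composition. Lin et al. (2014) and Shi et al. (2016) developed sparse estimation and inference for it. Lee and Jung extend this to several compositions per subject, using a group lasso with one zero-sum constraint per composition, and debias it to test groups.

These methods take the logarithm of the true composition as input. In a microbiome study only read counts are available, and some are zero. Existing treatments are mainly of three kinds:

- **Replacing zeros** (see Tang et al., 2026, for a comparison). The completed data are then analyzed as if they were exact.
- **Correcting the logarithm** (Shi et al., 2022). For a count $W$, the covariate $\log(W+1/2)$ has bias of order $(\mathbb EW)^{-2}$. This is the work closest to ours. It obtains optimal rates when the depth grows fast enough with $n$.
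- **Modeling the measurement error** (Zhao and Wang, 2024; see also Li and Wang, 2026). Zhao and Wang obtain valid inference with log-normal errors and normal log-ratios.

We ask how accurately the coefficients can be recovered by any method, at a given sample size and depth, with no parametric model for the compositions. Theorem 1 answers this on the logarithmic scale, Theorem 2 treats group tests, and Theorem 3 describes what remains unknown with infinitely many subjects. To our knowledge, neither the upper nor the lower bounds were known when $N$ is small compared with $\log n$.

Polynomial approximation of the logarithm, as in entropy estimation (Jiao et al., 2015; Wu and Yang, 2016), gives an error of $e^{-cN}$ for large $n$. This is the first step of our proof, but it is not optimal. The further gain comes from the independence of the regression error. For contrasts proportional to small integer vectors, independence yields exact moment identities, in the spirit of conditional scores (Stefanski and Carroll, 1987) and functional differencing (Bonhomme, 2012). For other contrasts the identities are approximate, and the problem is to determine how accurate they can be. Small identified sets and approximate identities have also been studied in panel models (Honoré and Tamer, 2006; Dhaene and Weidner, 2023).

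Our tools have precedents in analysis and transcendence theory. We compare a function with its values near a maximum, as in Beurling's (1989) sampling argument. The Schwarz lemma of Bombieri and Lang (1970) needs well-distributed zeros. We avoid that requirement by descending through rational subspaces, as algebraic zero estimates do (Philippon, 1986). Coman and Poletsky (2010) study a related extremal problem for polynomials on exponential curves in the plane.

## 2 Regression model for multiple compositional counts

### 2.1 Model and linear constraints

Let $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(r)})$ consist of $r$ compositions. Each has at least two parts, all positive, and there are $p$ parts in total. Let $\mathbf C$ be the $p\times r$ matrix of their indicator vectors and put $\mathcal H=\{\beta:\mathbf C^T\beta=0\}$. We observe $n$ independent copies of $(\mathbf W,y)$, where
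$$y=\beta^T\log\mathbf x+\epsilon,\quad \beta\in\mathcal H,\qquad \mathbf W^{(k)}\mid\mathbf x\sim\mathrm{Multinomial}(N,\mathbf x^{(k)}).\tag{1}$$
The $r$ count vectors are independent given $\mathbf x$. The error includes the intercept and is independent of $(\mathbf x,\mathbf W)$. The law $Q$ of $\mathbf x$ and the law $F$ of $\epsilon$ are unknown.

The parts are partitioned into groups $G_1,\dots,G_M$. Let $\mathcal B_s$ be the set of $\beta\in\mathcal H$ with at most $s$ nonzero groups. It is a finite union of subspaces, each consisting of the contrasts supported on some $s$ groups. Let $d\ge1$ be their largest dimension, and put
$$q=2^{d-1}.$$
In the leading example, the same $M$ taxa are sequenced at $r$ sites and a group is one taxon across all sites. Then $d=r(s-1)$.

### 2.2 Conditions

Fix a constant $A$, larger than a number depending only on $p$. A triple $(\beta,Q,F)$ with $\beta\in\mathcal H$ is *admissible* if the following hold.

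- (C1) For all $v\in\mathcal H$ and $t\in\mathbb R$, $\ \mathbb E\big[(v^T\log\mathbf x-t)^2\,1\{\min_ix_i\ge1/A\}\big]\ge\|v\|^2/A$.
- (C2) $1/A\le\|\beta\|\le A$.
- (C3) $\mathbb Ee^{\zeta\epsilon}\le e^{A(1+\zeta^2)}$ for all real $\zeta$.

Condition (C1) is a population form of a constrained eigenvalue condition. Any law under which no nonzero log-contrast is constant satisfies it for some $A$. In particular, parts may be arbitrarily rare. Write $\Theta_s$ for the set of admissible triples with $\beta\in\mathcal B_s$.

### 2.3 A minimum distance estimator

For a vector $k$ of nonnegative integers with $|k|=\sum_ik_i\le N$, let
$$U_k=\prod_{i=1}^p(W_i)_{k_i}\Big/\prod_{l=1}^r(N)_{|k^{(l)}|},$$
where $(a)_b$ is the falling factorial. Then $0\le U_k\le1$ and $\mathbb E(U_k\mid\mathbf x)=\mathbf x^k$. For $N'\le N$ define
$$\Delta_{N'}(P,\tilde P)=\max_{|k|\le N'}\ \sup_g\big|\mathbb E_P[U_kg(y)]-\mathbb E_{\tilde P}[U_kg(y)]\big|,$$
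where $g$ ranges over monotone 1-Lipschitz functions with values in $[0,1]$.

Put $N_*=\min\{N,\lfloor(\log n)/8\rfloor\}$ and let $\hat P$ be the empirical law. The estimator $\hat\beta$ is the coefficient vector of a triple in $\Theta_s$ that minimizes $\Delta_{N_*}(\hat P,\cdot)$ to within $1/n$.

## 3 Theoretical results

The constants $c,C>0$ depend only on $p$ and $A$. Define
$$\Xi=\min\big\{\log n,\ N^{1-1/q}(\log n)^{1/q},\ N^{q/(q-1)}\big\},$$
with the last term equal to $\infty$ when $d=1$.

**Theorem 1.** *For all $n,N\ge C$,*
$$e^{-C\Xi}\le\inf_{\check\beta}\sup_{\Theta_s}\mathbb E\|\check\beta-\beta\|\le\sup_{\Theta_s}\mathbb E\|\hat\beta-\beta\|\le e^{-c\Xi}.$$
*The lower bound holds even if the error is known to be standard normal.*

For $d\ge2$ there are three regimes:

- If $\log n\le N$, the risk is polynomially small in $n$.
- If $N\le\log n\le N^{1+q/(q-1)}$, the accuracy depends on both $n$ and $N$.
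- For larger $n$, further subjects do not change the order of the exponent.

**Theorem 2.** *Suppose that $d$ is attained by $s$ groups other than $G_j$, and let $n,N\ge C$. Consider testing the triples in $\Theta_s$ with $\beta_{G_j}=0$ against the admissible triples with $\|\beta_{G_j}\|\ge\delta$.*

1. *If $\delta>e^{-c\Xi}$, some test has both error probabilities at most $1/n$.*
2. *If $\delta\le e^{-C\Xi}$, the two worst-case error probabilities of every test sum to at least $1-n^{-1/2}$.*

Finally, let $\omega_N(\beta)$ be the supremum of $\|\tilde\beta-\beta\|$ over admissible triples $(\beta,Q,F)$ and $(\tilde\beta,\tilde Q,\tilde F)$ that give exactly the same law of $(\mathbf W,y)$.

**Theorem 3.** *Let $N\ge C$, and consider only $\beta$ with $1/A<\|\beta\|<A$.*

1. *If $d=1$, then $\omega_N(\beta)=0$ for all $\beta\in\mathcal B_s$. If $d\ge2$, then*
$$\exp\{-CN^{q/(q-1)}\}\le\sup_{\beta\in\mathcal B_s}\omega_N(\beta)\le\exp\{-cN^{q/(q-1)}\}.$$
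2. *Let $d\ge2$, and let $V\subset\mathcal B_s$ be one of the $d$-dimensional subspaces of Section 2.1. For Lebesgue almost every $\beta\in V$,*
$$\omega_N(\beta)=\exp\{-N^{d/(d-1)+o(1)}\}\qquad(N\to\infty).$$

Thus two active taxa are identified with one composition, but in general not with two. Table 1 lists some exponents.

Table 1: Exponent of $N$ in $\log(1/\omega_N)$ in the leading example.

| $(r,s)$ | $d$ | worst $\beta$ | almost every $\beta$ |
|---|---|---|---|
| $(2,2)$ | 2 | $2$ | $2$ |
| $(3,2)$ | 3 | $4/3$ | $3/2$ |
| $(2,3)$ | 4 | $8/7$ | $4/3$ |
| $(3,3)$ | 6 | $32/31$ | $6/5$ |

The exponent $d/(d-1)$ has a heuristic explanation. Given the linear predictor, the active log-ratios lie on a hyperplane of dimension $d-1$. Analytic functions on it have about $T^{d-1}$ degrees of freedom at accuracy $e^{-T}$, while the counts supply about $N^d$ moments. This count fails in the worst case, which consists of one strong effect and a chain of successively weaker ones.

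## 4 Discussion

If library sizes differ, the upper bounds hold with $N$ equal to the smallest and the lower bounds with $N$ equal to the largest, since reads can be subsampled.

The results have limits. The exponents depend only on $d$, but the constants depend on $p$ and are far from practical. We do not treat growing $p$ or coefficient vectors near zero. In the first regime we claim a polynomial rate, not $n^{-1/2}$. We give no efficient algorithm for $\hat\beta$.

## 5 Proofs and Technical Details

We write $\|\cdot\|$ for the Euclidean norm and $u\cdot v=\sum_iu_iv_i$, also for complex vectors. Unnumbered constants may change from line to line.

A subspace $V\subset\mathbb R^p$ is rational if integer vectors span it. Its lattice is $\Gamma=V\cap\mathbb Z^p$, with covolume $\mathcal D(V)\ge1$ and dual $\Gamma^*=\{j\in V:j\cdot\Gamma\subset\mathbb Z\}$. For primitive $j\in\Gamma^*$,
$$\mathcal D(V\cap j^\perp)=\|j\|\,\mathcal D(V),\qquad\text{so that}\qquad\|j\|\ge1/\mathcal D(V).\tag{2}$$

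### 5.1 A Schwarz lemma for long cylinders

Two classical facts are needed.

**Lemma 1.** (Two-constants theorem; Ransford, 1995) *Let $h$ be holomorphic near the disc $|\zeta|\le t$. Suppose $|h|\le a_0$ on $[-t,t]$ and $|h|\le a_1$ on the disc, where $0<a_0\le a_1$. Then $|h(\zeta)|\le a_0(a_1/a_0)^{2|\zeta|/t}$ on the disc. If $a_1=e^Ba_0$ with $B\ge1$, then $|h'(0)|\le8a_0B/t$.*

Indeed, the arc of a half-disc has harmonic measure at most $(4/\pi)\arctan(|\zeta|/t)$ at $\zeta$. The derivative bound is Cauchy's estimate at radius $t/B$.

**Lemma 2.** (Transference; Kannan and Lovász, 1988) *Equip $V$ with any norm, and let $\lambda$ be the least dual norm of a nonzero element of $\Gamma^*$. Every point of $V$ is within $C/\lambda$ of $\Gamma$, where $C$ depends only on $\dim V$.*

Let $V$ be rational with $1\le\dim V\le d$, and let $\theta\in V$ be a unit vector. Write points of the complexification of $V$ as $w=z+\zeta\theta$ with $z\cdot\theta=0$, and put
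$$Z(R,L)=\{z+\zeta\theta:\|z\|\le R,\ |\zeta|\le L\}.$$
The norm $\Omega\|z\|+\omega|\zeta|$ on $V$ has dual norm $\max(\|z\|/\Omega,|\zeta|/\omega)$. Let $\lambda(\Omega,\omega)$ be the minimum of the dual norm on $\Gamma^*\setminus\{0\}$. It is continuous in $(\Omega,\omega)$.

Fix $\rho_0\ge1$. A *configuration* on $V$ consists of $\theta$, numbers $R,K>0$, $H\ge2L>0$, $T\ge m\ge1$ and $\eta\ge0$, and a function $f$ holomorphic near $Z(R,H)$, such that:

- (a) $|f|\le e^T$ on $Z(R,H)$, and $|f|\le(H/L)^m$ at those of its points where $z$ is real;
- (b) $\max_{|\zeta|\le L}|f(\zeta\theta)|\ge1$;
- (c) $|f|\le\eta$ on $(\Gamma+o)\cap Z(R,\min(L,\rho_0))$, for some $o\in V$;
- (d) $\lambda(T/R,m/L)\ge K$.

One may think of $m$ as the degree of $f$ along $\theta$ and of $T$ as its degree across $\theta$. The next lemma passes from a configuration to one of lower dimension.

**Lemma 3.** *There is $C_1\ge2$, depending only on $d$, with the following property. Given a configuration, put $\bar T=T+m\log^+(L/\rho_0)$ and $\mathcal D=\mathcal D(V)$. Suppose that*
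$$K\ge C_1,\qquad100Km\mathcal D\le\min(\rho_0,R),\qquad\eta e^{C_1\bar T}<1.$$
*Then $\dim V\ge2$, and there is a primitive $j\in\Gamma^*$ with $\|j\|\le2K\bar T/R$ and $|j\cdot\theta|\le Km/\rho_0$. The space $V'=V\cap j^\perp$ carries a configuration with*
$$R'=R/8,\quad L'\le L,\quad K'=K/C_1,\quad\eta'=\eta e^{C_1\bar T},\quad T'\le C_1\bar T,$$
$$m'\mathcal D(V')\le C_1Km\mathcal D\,\bar T/R.$$

*Proof.* Constants in this proof depend only on $d$.

*Step 1: a real maximum at each scale.* For $\min(L,\rho_0)\le\rho\le L$, put $T_\rho=T+m\log(L/\rho)\le\bar T$ and
$$f_\rho=f\exp(-1024\,T_\rho\,z\cdot z/R^2).$$
Let $\Psi(t)$ be the maximum of $|f_\rho|$ over the points of $Z(R,t)$ with real $z$. By the three-circles theorem, $\log\Psi$ is convex in $\log t$. Since $\Psi(L)\ge1$ and $\Psi(H)\le(H/L)^m$, the ratio $\Psi(t)/t^m$ is nonincreasing on $(0,L]$. Hence
$$\Psi(\rho)\ge e^{-T_\rho},\qquad\Psi(\rho/64)\ge64^{-m}\Psi(\rho).$$
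Lemma 1 on the disc $|\zeta|\le\rho/16$ now gives a real point of $Z(R,\rho/16)$ where $|f_\rho|\ge e^{-9m}\Psi(\rho)$.

Let $\Lambda$ be the maximum of $|f_\rho\exp(-1024m\zeta^2/\rho^2)|$ over the real points of $Z(R,\rho)$. Then
$$\Lambda\ge e^{-13m}\Psi(\rho)\ge e^{-14T_\rho}.$$
At real points, this function is at most $e^{-16m}\Psi(\rho)$ if $|\zeta|\ge\rho/8$, and at most $e^{-15T_\rho}$ if $\|z\|\ge R/8$. So the maximum is attained at some $w_*\in Z(R/8,\rho/8)$.

Put $g=\Lambda^{-1}f_\rho\exp(-1024m\zeta^2/\rho^2)$. On $Z(R,\rho)$,
$$|g|\le1\ \text{at real points},\qquad|g|\le e^{Cm}\ \text{if $z$ is real},\qquad|g|\le e^{CT_\rho}\ \text{everywhere}.\tag{3}$$
Put $\Omega=T_\rho/R$, and define the norm $|z+\zeta\theta|_\rho=\Omega\|z\|+m|\zeta|/\rho$ on $V$. By (3) and Lemma 1, $g$ is $C$-Lipschitz for this norm on the real points of $Z(R/2,\rho/2)$. Thus, for a small $c_1>0$ and real $w$,
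$$|w-w_*|_\rho\le c_1\quad\Longrightarrow\quad w\in Z(R/4,\rho/4)\ \text{ and }\ |g(w)|\ge1/2.\tag{4}$$

*Step 2: choice of scale.* Put $\lambda_\rho=\lambda(T_\rho/R,m/\rho)$. By (d), $\lambda_L\ge K$.

Suppose that $\lambda_\rho\ge K$ at $\rho=\min(L,\rho_0)$. For large $C_1$, Lemma 2 and (4) then give a point of $(\Gamma+o)\cap Z(R,\rho)$ with $|g|\ge1/2$. But (c) gives $|g|\le\eta e^{14\bar T}<1/2$ there, a contradiction.

By continuity, therefore, $\lambda_\rho=K$ for some $\rho\in(\rho_0,L]$. Fix this $\rho$, and let $j$ attain the minimum. Then $j$ is primitive and $|j\cdot\theta|\le Km/\rho$. By (2), the number $h=|j\cdot\theta|/\|j\|$ satisfies
$$h\rho\le Km\mathcal D\le\min(\rho_0,R)/100.$$
In particular $h\le1/100$. Hence $\dim V\ge2$ and $\|j\|\le2K\Omega$.

*Step 3: restriction.* Some hyperplane $\{w:j\cdot(w-o)=b\}$ with $b\in\mathbb Z$ contains a point $w_1$ with $|w_1-w_*|_\rho\le1/(2K)$. So (4) applies to $w_1$.

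Let $\theta'$ be the normalized projection of $\theta$ on $V'$. Then $\theta'=\sqrt{1-h^2}\,\theta+he$, with $e$ a real unit vector orthogonal to $\theta$. Write $w_1=w_0+\zeta_1\theta'$ with $w_0\cdot\theta=0$. Then $|\zeta_1|\le\rho/2$ and $\|w_0\|\le R/4+R/200$.

On the complexification of $V'$ define $f'(w)=2g(w_0+w)$, and take $R'=R/8$, $L'=\rho/2$ and $H'=\rho$. Property (b) holds at $\zeta_1$. Property (c) is inherited, because the hyperplane meets $\Gamma+o$ in a translate of the lattice of $V'$.

If $z\in V'$ is orthogonal to $\theta'$, it is orthogonal to $\theta$ and to $he$. Moreover,
$$w_0+z+\zeta\theta'=(w_0+z+\zeta he)+\zeta\sqrt{1-h^2}\,\theta.$$
For $\|z\|\le R'$ and $|\zeta|\le\rho$, this point lies in $Z(R/2,\rho)$. For real $z$, apply Lemma 1 in the direction $e$, on a disc of radius $R/2$. With (3), this gives $|f'|\le2\exp\{C(m+\Omega h\rho)\}$. So (a) holds with
$$m'=C'(m+\Omega h\rho),\qquad T'=2C'T_\rho\ge m',$$
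for a suitable constant $C'$. By (2),
$$m'\mathcal D(V')=C'\mathcal D\,(m\|j\|+\Omega\rho|j\cdot\theta|)\le3C'Km\mathcal D\,\Omega.$$

It remains to check (d). The norm $(T'/R')\|z\|+(m'/L')|\zeta|$ of $z+\zeta\theta'\in V'$ is at most $C|z+\zeta\theta'|_\rho$. Every nonzero element of the dual lattice of $V'$ is the restriction to $V'$ of some $\hat j\in\Gamma^*$. Its dual norm with respect to $|\cdot|_\rho$ on $V'$ is $\min_{t\in\mathbb R}|\hat j+tj|_\rho^*$. Rounding $t$ to an integer shows that this is at least $K-K/2$. Hence (d) holds with $K/C_1$. ∎

### 5.2 A stability inequality

For $S\in[N,\infty]$, put
$$\xi(S,N)=N\min\{(S/N)^{1/q},\ N^{1/(q-1)}\}.$$

**Proposition 1.** *Let $C\le N\le S\le\infty$. Let $P$ and $\tilde P$ arise from admissible triples, with library size at least $N$ and with $\beta\in\mathcal B_s$. If $\Delta_N(P,\tilde P)\le e^{-2S}$, then $\|\tilde\beta-\beta\|\le e^{-c\,\xi(S,N)}$.*

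The hypotheses of the proposition are in force throughout this subsection. Define $\Phi(z)=\mathbb E\,\mathbf x^z$ under $Q$, and $\tilde\Phi$ likewise under $\tilde Q$. Both are bounded by 1 when all $\operatorname{Re}z_i\ge0$, and holomorphic in the interior of that region. Taking $g=1$ in the definition of $\Delta_N$ gives
$$|\Phi(k)-\tilde\Phi(k)|\le e^{-2S}\qquad(|k|\le N).\tag{5}$$

By independence, $\mathbb E[U_ke^{\zeta y}]=\Phi(k+\zeta\beta)\,\mathbb Ee^{\zeta\epsilon}$. Truncate $e^{\zeta y}$ at $e^S$, and bound the truncation error by $e^{-S}\mathbb E[U_ke^{2\zeta y}]$. This shows that the expectations under $P$ and $\tilde P$ differ by at most $e^{-S+C(1+\zeta^2)}$, provided that $k+2\zeta\beta$ and $k+2\zeta\tilde\beta$ are nonnegative. Also, $\mathbb Ee^{\zeta\epsilon}\ge1/\mathbb Ee^{-\zeta\epsilon}\ge e^{-A(1+\zeta^2)}$.

We eliminate the error laws between two indices $k$ and $l$, and divide both coefficient vectors by $\|\beta\|$. From now on $\|\beta\|=1$ and $\|\tilde\beta\|\le A^2$, and
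$$\big|\tilde\Phi(k+\zeta\tilde\beta)\Phi(l+\zeta\beta)-\Phi(k+\zeta\beta)\tilde\Phi(l+\zeta\tilde\beta)\big|\le e^{-S+C(1+\zeta^2)}\tag{6}$$
whenever $|k|,|l|\le N$ and $\zeta$ is real with $2A^2|\zeta|\le\min_i\min(k_i,l_i)$.

For integers $J\ge a\ge3$, put $k_0=a\mathbf 1$ and $\mathcal K=\{k_0+te_i:0\le t\le J,\ i\le p\}$. Define
$$D_k(z,\tilde z)=\tilde\Phi(k+\tilde z)\Phi(k_0+z)-\Phi(k+z)\tilde\Phi(k_0+\tilde z).$$

**Lemma 4.** *Suppose $2pa+2J\le N/2$. Let $b,\tilde b\in\mathbb R^p$ with $\tilde b-b\in\mathcal H$, and let $\dot D_k$ be the derivative of $\zeta\mapsto D_k(\zeta b,\zeta\tilde b)$ at $0$. Then, for a constant $C_2$,*
$$\|\tilde b-b\|\le e^{C_2a}\Big\{2^J\max_{k\in\mathcal K}|\dot D_k|+(\|b\|+\|\tilde b\|)(a/J)^{a-2}\Big\}.$$

*Proof.* Assume $\tilde b\ne b$. Write $u=\log\mathbf x$ and $\gamma(k)=\tilde{\mathbb E}[(\tilde b\cdot u)\mathbf x^k]-\mathbb E[(b\cdot u)\mathbf x^k]$. By (5),
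$$\dot D_k=\gamma(k)\Phi(k_0)-\gamma(k_0)\Phi(k)+O(\|b\|e^{-2S}).\tag{7}$$

Let $\ell(x)=-\sum_{t=1}^J(1-x)^t/t$. Its absolute coefficients sum to at most $2^{J+1}$. On $(0,1]$,
$$|\ell(x)|\le|\log x|\le1/x,\qquad|\ell(x)-\log x|\le(1-x)^J/x.$$
Consider $\mathbf x^{k_0}$ times at most two factors, each of the form $\log x_i$ or $\ell(x_i)$. Exchanging one form for the other changes the product by at most $\max_xx^{a-2}(1-x)^J\le(a/J)^{a-2}$. By (5), and since $4^{J+1}e^{-2S}\le(a/J)^a$, the expectations of such a product under $Q$ and $\tilde Q$ differ by $O((a/J)^{a-2})$.

Put $v=(\tilde b-b)/\|\tilde b-b\|$. Combine the equations (7) using the coefficients of the polynomial $\mathbf x^{k_0}\sum_iv_i\ell(x_i)$. Then replace $\ell$ by $\log$, and $\tilde{\mathbb E}$ by $\mathbb E$. This bounds
$$\|\tilde b-b\|\Big\{\mathbb E[\mathbf x^{k_0}]\,\mathbb E[(v\cdot u)^2\mathbf x^{k_0}]-\big(\mathbb E[(v\cdot u)\mathbf x^{k_0}]\big)^2\Big\}$$
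by a constant times the bracket in the statement. The factor in braces here equals $\mathbb E[\mathbf x^{k_0}]\min_t\mathbb E[(v\cdot u-t)^2\mathbf x^{k_0}]$, which is at least $e^{-Ca}$ by (C1). ∎

*Proof of Proposition 1.* Put $\delta=\|\tilde\beta-\beta\|$ and assume $\delta>0$.

*Step 1: an exponential bound.* Apply Lemma 4 with $(b,\tilde b)=(\beta,\tilde\beta)$, $J=\lfloor N/8\rfloor$ and $a=\lfloor cN\rfloor$ for small $c$. By (6) and Lemma 1, $|\dot D_k|\le CNe^{-N}$. Hence $\delta\le e^{-c_0N}$ for some $c_0>0$.

*Step 2: parameters.* Define constants by $\alpha_0=1$ and
$$\mu_t=\lceil e^{C_2+\alpha_t+1}\rceil,\qquad\alpha_t'=C_2+\mu_t+1,\qquad\alpha_{t+1}=2\alpha_t+\alpha_t'+1.$$
Reset $a=\lfloor c_2N\rfloor$, with $c_2$ so small that $\delta e^{\alpha_da}\le1/100$ and $2(p+\mu_d)a\le N/2$. Put
$$R=a/(10A^2),\qquad T_0=\log(1/\delta),\qquad\Omega_0=T_0/R\ge1,\qquad K=C_1^d,$$
$$H_t=e^{-\alpha_ta}/\delta,\qquad L_t=e^{-(2\alpha_t+\alpha_t')a}/\delta.$$
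Then $L_t\ge100R$ for $t<d$.

We will derive a contradiction from
$$C_*\Omega_0^{q-1}\le R\qquad\text{and}\qquad C_*R\,\Omega_0^q\le S,\tag{8}$$
where $C_*$ is a large constant. The failure of (8) gives $T_0\ge c\,\xi(S,N)$, which is the claim. When $d=1$ and $S=\infty$, (8) always holds, so the contradiction shows that $\delta=0$.

*Step 3: securing (d).* Start with one of the subspaces $V_0\subset\mathcal B_s$ of Section 2.1 that contains $\beta$, and with $\theta_0=\beta$. We maintain
$$\max(\|\theta_t-\beta\|,\|\theta_t-\tilde\beta\|)\le\delta e^{\alpha_ta},\qquad\mathcal D(V_t)\le C\Omega_0^t.\tag{9}$$

Stop if $\lambda(3\Omega_0,3/L_t)\ge K$ for $(V_t,\theta_t)$. Otherwise let $j$ attain this minimum. By (2) and (8),
$$|j\cdot\theta_t|/\|j\|\le3K\mathcal D(V_t)/L_t\le R/L_t\le1/100.$$
Thus $\dim V_t\ge2$ and $\|j\|\le6K\Omega_0$. Let $V_{t+1}=V_t\cap j^\perp$, and let $\theta_{t+1}$ be the normalized projection of $\theta_t$ on it. Then $\|\theta_{t+1}-\theta_t\|\le2R/L_t$, so (9) persists.

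The process stops at some $t<d$. Write $V,\theta,H,L$ for the final values.

*Step 4: a configuration.* Put $b=\theta-\beta$ and $\tilde b=\theta-\tilde\beta$. Apply Lemma 4 with $J=\mu_ta$. By (9), the term involving $\|b\|+\|\tilde b\|$ contributes at most $\delta/2$. Hence some $k\in\mathcal K$ has
$$|\dot D_k|\ge\delta e^{-\alpha_t'a}=L/H^2.$$
For this $k$, define
$$f(z+\zeta\theta)=(H/L)^2\,D_k(z+\zeta b,\ z+\zeta\tilde b).$$
This function is holomorphic near $Z(R,H)$ and bounded there by $2(H/L)^2$. So (a) holds with $m=3$ and $T=3T_0$. Cauchy's estimate gives (b), and Step 3 gives (d).

For $w=z+\zeta\theta\in\Gamma$, we have $z+\zeta b=w-\zeta\beta$ and $z+\zeta\tilde b=w-\zeta\tilde\beta$. If $1\le\rho_0\le R$, then (6), at the indices $k+w$ and $k_0+w$, gives (c) with
$$\eta=\exp\{-S+C(1+\rho_0^2)+2T_0\}.\tag{10}$$

*Step 5: descent.* Apply Lemma 3 repeatedly. Throughout, $\log^+(L/\rho_0)\le T_0=R\Omega_0$. We claim that in dimension $d-i$,
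$$m\mathcal D\le C\Omega_0^{2^i-1},\qquad T\le\bar T\le CR\,\Omega_0^{2^i}.\tag{11}$$
This holds at the start by (9), because $t\le i\le2^i-1$. If it holds at stage $i$, Lemma 3 gives $m'\mathcal D'\le C\Omega_0^{2^i-1}\Omega_0^{2^i}$, which yields it at stage $i+1$. The constants in (11) do not depend on $\rho_0$ or $C_*$.

Since $i\le d-1$, we have $2^i\le q$. Choose $\rho_0=C_3\Omega_0^{q-1}$ with $C_3$ large. For large $C_*$, (8) gives $100Km\mathcal D\le\rho_0\le8^{-d}R$ at every stage. Also $\rho_0^2\le R\rho_0\le C_3R\Omega_0^q$. So (8), (10) and (11) give $\eta e^{C_1\bar T}<1$ at every stage. Finally, $K$ stays at least $C_1$.

Lemma 3 therefore applies all the way down to dimension one. There it asserts that the dimension is at least two, a contradiction. ∎

### 5.3 Interpolation on a projected grid

Let $d\ge2$, let $N$ be large, and fix $\theta_2,\dots,\theta_d\in[-1,1]$. On the grid $w\in\{0,\dots,N\}^d$ define
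$$X_i=w_i-\theta_iw_1\quad(2\le i\le d),\qquad X=(X_2,\dots,X_d).$$
For a signed measure $\nu$ on $\mathbb R^{d-1}$, put
$$\|\nu\|=\int e^{3N\|v\|_1}\,d|\nu|(v),\qquad\hat\nu(X)=\int e^{X\cdot v}\,d\nu(v).$$
For a real function $f$ on the grid, put
$$\|f\|_S=\inf_\nu\big\{\|\nu\|+e^S\max_w|f-\hat\nu(X)|\big\}.$$
When $S=\infty$ we require $f=\hat\nu(X)$. In that case the map $w\mapsto X$ will always be injective, so the norm is finite.

This norm dominates the supremum norm and is submultiplicative, by convolution. It satisfies $\|1\|_S=1$ and $\|e^{tX_i/N}\|_S\le e^{3|t|}$. Our aim is to bound $\|w_1\|_S$.

**Lemma 5.** (Borwein and Erdélyi, 1996) *If $E(v)=a_0+\sum_{j=1}^ka_je^{\lambda_jv}$ has real coefficients and exponents, then $|E'(0)|\le(2k-1)t^{-1}\max_{|v|\le t}|E(v)|$.*

Each $X_i$ takes at most $(N+1)^2$ values. Lemma 5 with $t=1/N$ and the Hahn–Banach theorem therefore give
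$$\|X_i\|_S\le CN^3.\tag{12}$$

For $0<\rho\le N/100$ define the peak function
$$\kappa(\xi)=\operatorname{sinc}\{N(e^{\xi/N}-1)/\rho\},\qquad\operatorname{sinc}t=\frac{\sin t}{t}.$$
It satisfies $|\kappa|\le1$ on the real line and $|\kappa-1|\le1/2$ on the disc $|\xi|\le\rho$. For real $t$,
$$|\kappa(t+\xi)|\le C\rho/|t|\qquad(2\rho\le|t|\le4N,\ |\xi|\le\rho),\tag{13}$$
$$\|\kappa(X_i-t)\|_S\le e^{CN/\rho}\qquad(|t|\le2N).\tag{14}$$
In (13), the argument of sinc has bounded imaginary part and modulus at least $c|t|/\rho$. Inequality (14) follows from the power series of sinc.

**Lemma 6.** *Fix $i$ and put $Y=\theta_iw_1$. Let $k,l,m$ be integers with $0\le k<l\le2N$ and $1\le m\le\sqrt l$. Then, on the grid,*
$$Y^k=\sum_{b\le2m-2}f_bY^b+\sum_{b\ge l}f_bY^b,\qquad\|f_b\|_S\le C^b\,e^{CNl/m}.$$

*Proof.* Let $\rho=m/C_4$, with $C_4\ge100$ chosen below. Put $\chi=\kappa^{6l}$ and $\Pi(t)=\prod_{b=1}^{m-1}(1-t^2/b^2)$.

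A *jet* is a power series modulo $\xi^l$. Give jets the submultiplicative norm $|J|=\sum_{b<l}|J_b|(\rho/2)^b$. The jet of a function bounded by $B$ on $|\xi|\le\rho$ has norm at most $2B$.

Given jets $J^0,\dots,J^N$, let $I^t$ be the polynomial of degree less than $l$ that represents $J^t/\chi$. Then $|I^t|\le2^{6l+1}|J^t|$. Define
$$P(x,t')=\sum_{t=0}^NI^t(x-t)\,\chi(x-t)\,\Pi(t'-t).$$

Consider the jet of $\xi\mapsto P(t'+\xi,t')$ for $t'\in\{0,\dots,N\}$. The term $t=t'$ contributes $J^{t'}$. The terms with $0<|t-t'|<m$ vanish. For $\sigma=|t-t'|\ge m$ and $|\xi|\le\rho$, the three factors of a term are bounded by
$$|I^t|(4\sigma/\rho)^l,\qquad(C\rho/\sigma)^{6l},\qquad(e\sigma/m)^{2m}\le(\sigma/\rho)^{2l},$$
where the second bound is (13). So that term has norm at most $|J^t|(C\rho/\sigma)^{3l}$.

For large $C_4$, these terms together have norm at most
$$2\cdot4^{-3l}\sum_{\sigma\ge m}(m/\sigma)^3\max_t|J^t|\le\tfrac12\max_t|J^t|.$$
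By a Neumann series we can therefore choose the $J^t$, with $|J^t|\le N^{Cl}$, so that
$$P(t'+\xi,t')=(-\xi)^k+O(\xi^l)\qquad\text{for every }t'.$$

On the grid, $w_i=X_i+Y$. The function $P(X_i,X_i+Y)$ is a polynomial of degree at most $2m-2$ in $Y$. Each of its coefficients is a sum of $N+1$ terms, each of which is $\chi(X_i-t)$ times a polynomial in $X_i$ of degree at most $3l$ with coefficients at most $N^{Cl}$. By (12) and (14), the coefficients have norm at most $N^{Cl}e^{CNl/m}$. The factor $N^{Cl}$ can be absorbed because $m\le\sqrt{2N}$.

On the set $\{w_i=t\}$, the remainder equals $Y^k-P(t-Y,t)$. This entire function of $Y$ vanishes to order $l$ at zero and is bounded by $N^{Cl}$ on $|Y|\le\rho$. Lagrange interpolation writes the indicator of this set as
$$\sum_{j=0}^Nc_{tj}\,e^{jX_i/N}e^{jY/N},\qquad\sum_j|c_{tj}|\le C^N.$$
Multiply, sum over $t$, and expand in $Y$. By Cauchy's estimate, the remainder is $\sum_{b\ge l}f_bY^b$ with $\|f_b\|_S\le C^NN^{Cl}C_4^b$. ∎

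**Lemma 7.** *For $C\le N\le S\le\infty$, there are $\theta_2,\dots,\theta_d\in(0,1)$ such that $\|w_1\|_S\le e^{C\xi(S,N)}$.*

*Proof.* Put $T=C_5\,\xi(S,N)$ and $\Omega=T/N$, with $C_5$ large. Take
$$\theta_i=e^{-(2i-2)T}.$$
Write $a_b=\|w_1^b\|_S$. For $1\le i\le d$, let
$$B_i=\max_{b\ge0}a_be^{-(2i-1)bT}\ge1,$$
and let $b_i$ be a maximizer.

The relation $\prod_{t=0}^N(w_1-t)=0$ gives $a_b\le\sum_{j=1}^{N+1}N^{2j}a_{b-j}$ for $b>N$. So the maxima exist and $b_i\le N$. Comparing successive maxima gives $b_i\le b_{i-1}$. Also $a_b\le e^SN^b$, whence $b_1\le2S/T$. The two bounds on $b_1$ and the definition of $\Omega$ imply
$$\Omega b_1\le\min(N\Omega,\,2S/N)\le2\Omega^q/C_5.\tag{15}$$

Let $i\ge2$ and suppose $b_i\ge1$. Put $Y=\theta_iw_1$ and $l=2b_{i-1}$. Since $B_{i-1}\le B_ie^{lT}$, for all $b$ we have
$$\|Y^b\|_S\le B_ie^{bT},\qquad\|Y^b\|_S\le B_{i-1}e^{-bT}\le B_ie^{-(b-l)T}.$$
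The first inequality is an equality at $b=b_i$.

Apply Lemma 6 with $k=b_i$ and $m=\lceil\sqrt{l/\Omega}\,\rceil$. Use the first bound for $b\le2m-2$ and the second for $b\ge l$. This gives
$$b_iT\le(2m-2)T+CNl/m.$$
Consequently
$$\Omega b_i\le C_6\sqrt{\Omega b_{i-1}},$$
where $C_6\ge1$ does not depend on $C_5$. This inequality is trivial if $b_i=0$.

Iterating $d-1$ times and using (15),
$$\Omega b_d\le C_6^2(2/C_5)^{1/q}\,\Omega<\Omega$$
for large $C_5$. Hence $b_d=0$ and $B_d=1$. In particular $a_1\le e^{(2d-1)T}$. ∎

### 5.4 Two nearly indistinguishable models

Fix $s$ groups that attain $d$. Choose a reference part in each composition, inside these groups whenever possible. Let $u\in\mathbb R^{p-r}$ be the log-ratios to the references, ordered so that $u_1,\dots,u_d$ belong to the chosen groups. Put
$$\tau=u_1+\sum_{i=2}^d\theta_iu_i,\qquad v=(u_2,\dots,u_d),\qquad u'=(u_i)_{i>d}.$$
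Under $Q$, let $\tau$ and the entries of $u'$ be uniform on $[-1,1]$, and let the entries of $v$ be standard Laplace, all independent. Let $\psi$ denote either $\tau$ or one entry of $u'$. Define contrasts by
$$\beta^T\log\mathbf x=\tau,\qquad\tilde\beta^T\log\mathbf x=\tau+\delta\psi.\tag{16}$$

**Lemma 8.** *If $\|w_1\|_S<B$ and $0<\delta\le1/(10B)$, there is a law $\tilde Q$ such that, for every $F$, the laws of $(\mathbf W,y)$ under $(\beta,Q,F)$ and $(\tilde\beta,\tilde Q,F)$ are within $e^{-S}$ in total variation. Both $Q$ and $\tilde Q$ satisfy (C1).*

*Proof.* Choose $\nu$ with $\|\nu\|\le B$ and $|\hat\nu(X)-w_1|\le Be^{-S}$. Note that $B\ge N$.

Given $u$, the probability of the non-reference counts $(w,w')$ is
$$c_{w,w'}\exp(w_1\tau+X\cdot v+w'\cdot u')\,\pi(\tau,v,u'),$$
where $\pi$ is the product of the $N$th powers of the reference parts. The function $\log\pi$ is $N$-Lipschitz in $\tau$ and $2N$-Lipschitz in each $v_i$.

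Fix $(\tau,u')$. Define $\tilde\tau$ by $\tilde\tau+\delta\psi(\tilde\tau,u')=\tau$, and put $\varepsilon=\tau-\tilde\tau$. Then $|\varepsilon|\le\delta$. Let $h$ be the density of $v$ under $Q$, and set
$$\mu(v)=\pi(\tau,v,u')h(v),\qquad\nu_\varepsilon=\sum_{b\ge0}\frac{\varepsilon^b\nu^{*b}}{b!},\qquad\tilde h(v)=\frac{(\mu*\nu_\varepsilon)(v)}{\pi(\tilde\tau,v,u')}.$$
Since $\log\mu$ is $3N$-Lipschitz for the $\ell_1$ norm,
$$|\mu*\nu_\varepsilon/\mu-1|\le e^{\delta B}-1.$$
Hence $\tilde h/h\in[3/4,4/3]$.

We have $\hat\nu_\varepsilon(X)=e^{\varepsilon\hat\nu(X)}$. So the count probabilities obtained from $(\tilde\tau,\tilde h,u')$ equal those obtained from $(\tau,h,u')$ multiplied by
$$\exp\{\varepsilon(\hat\nu(X)-w_1)\}.$$
The logarithm of this factor is at most $e^{-S}/10$ in absolute value. Summing over the counts shows that the same bound holds for $\log\int\tilde h$.

Define $\tilde Q$ as follows. Draw $(\tau,u')$ as under $Q$, draw $v$ from the normalized $\tilde h$, and use the coordinates $(\tilde\tau,v,u')$. Its linear predictor under $\tilde\beta$ is $\tau$. Given $(\tau,u')$, the two laws of $\mathbf W$ are within $e^{-S}$ in total variation. Adding an independent error preserves this bound.

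Both laws of $u$ have densities bounded below on the cube $\|u\|_\infty\le1/(2d)$. This gives (C1). ∎

### 5.5 Proof of Theorems 1 and 2

*Upper bounds.* Each test function $g$ is a mixture of constants and indicators of half-lines. There are at most $(1+\log n)^p$ indices $k$ with $|k|\le N_*$. The Vapnik–Chervonenkis inequality and a union bound give, for large $n$,
$$\mathbb P\{\Delta_{N_*}(\hat P,P)>n^{-1/3}\}\le1/n.$$
Outside this event, the fitted law is within $2n^{-1/3}+1/n\le n^{-1/4}$ of $P$. Apply Proposition 1 with $N_*$ in place of $N$ and with $S=(\log n)/8$. Since $\xi(S,N_*)\ge c\,\Xi$, we get $\|\hat\beta-\beta\|\le e^{-c\Xi}$. The exceptional event adds at most $2A/n$ to the risk.

For Theorem 2, reject when $\hat P$ is at distance more than $n^{-1/3}$ from the set of null laws. The level is at most $1/n$. Under an alternative, acceptance outside the exceptional event gives a null law within $n^{-1/4}$ of the true law. Proposition 1 then implies $\|\beta_{G_j}\|\le e^{-c\Xi}$, which is excluded.

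*Lower bounds.* Take $F=N(0,1)$ and the contrasts (16). For Theorem 1, use $\psi=\tau$. For Theorem 2, choose the $s$ groups and the references so that $\psi$ is the log-ratio of a part in $G_j$. Then $\beta_{G_j}=0$ and $\|\tilde\beta_{G_j}\|\ge\delta$.

If $d=1$ or $N\ge\log n$, then $\Xi=\log n$. Take all $\theta_i=0$, $\tilde Q=Q$ and $\delta=1/n$. The Kullback–Leibler divergence between the two samples is at most $n\delta^2/2$.

Otherwise, use Lemmas 7 and 8 with $S=2\log n$ and $\delta=e^{-C\Xi}$.

In both cases the triples are admissible, and the laws of the two samples are within $n^{-1/2}$ in total variation. Le Cam's two-point argument proves both lower bounds. ∎

### 5.6 Proof of Theorem 3

Part 1 follows from Proposition 1 and Lemmas 7 and 8, all with $S=\infty$.

For part 2, fix $\gamma>0$. Constants may now depend on $\beta$ and $\gamma$. Write $\beta$ in the log-ratio coordinates of Section 5.4. Order them so that the first coefficient is largest in absolute value, and let $\theta_i$ be the ratios to it. By the Borel–Cantelli lemma, almost every $\beta\in V$ satisfies
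$$|j\cdot\beta|\ge c\|j\|^{-(d-1)-\gamma}\qquad(0\ne j\in\Gamma^*),\tag{17}$$
$$\max_{2\le i\le d}|w_i-\theta_iw_1|\ge c|w_1|^{-1/(d-1)-\gamma}\qquad(w\in\mathbb Z^d,\ w_1\ne0).\tag{18}$$

*Upper bound.* Follow the proof of Proposition 1 with $S=\infty$, $V_0=V$ and $\rho_0=R$. Either Step 3 finds a vector $j$ at $t=0$, or Step 4 gives a configuration on $V$ with $\eta=0$, to which Lemma 3 applies. Neither case needs (8), because $\mathcal D(V)$ is bounded.

In both cases there is a nonzero $j\in\Gamma^*$ with $\|j\|\le C\Omega_0$ and $|j\cdot\beta|\le C/N$. By (17), $\Omega_0\ge cN^{1/(d-1+\gamma)}$. Therefore
$$\log(1/\omega_N(\beta))\ge cN^{1+1/(d-1+\gamma)}.$$

*Lower bound.* By (18), the points $X(w)$ are separated in the supremum norm by $\sigma=cN^{-1/(d-1)-\gamma}$. Take $\rho=\sigma/C$, so that (13) gives $|\kappa(t)|\le1/2$ for $\sigma\le|t|\le4N$. With $b=\lceil\log_2\{2(N+1)^d\}\rceil$, put
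$$\chi_w=\prod_{i=2}^d\kappa(X_i-X_i(w))^b.$$
The matrix of values of these functions on the grid has unit diagonal, and its off-diagonal absolute row sums are at most $1/2$. Hence the function $w_1$ is a linear combination of the $\chi_w$ with coefficients at most $2N$ in absolute value. By (14), for $S=\infty$,
$$\|w_1\|_S\le\exp(CN\log N/\sigma).$$
Lemma 8 with $\psi=\tau$ is unaffected by multiplying both contrasts by the same scalar. It gives
$$\log(1/\omega_N(\beta))\le CN^{d/(d-1)+\gamma}\log N.$$
Letting $\gamma\downarrow0$ along a sequence completes the proof. ∎

## References

Aitchison, J. and Bacon-Shone, J. (1984), "Log contrast models for experiments with mixtures," *Biometrika*, 71, 323–330.

Beurling, A. (1989), *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*, Birkhäuser.

Bombieri, E. and Lang, S. (1970), "Analytic subgroups of group varieties," *Inventiones Mathematicae*, 11, 1–14.

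Bonhomme, S. (2012), "Functional differencing," *Econometrica*, 80, 1337–1385.

Borwein, P. and Erdélyi, T. (1996), "A sharp Bernstein-type inequality for exponential sums," *Journal für die reine und angewandte Mathematik*, 476, 127–141.

Coman, D. and Poletsky, E. A. (2010), "Polynomial estimates, exponential curves and Diophantine approximation," *Mathematical Research Letters*, 17, 1125–1136.

Dhaene, G. and Weidner, M. (2023), "Approximate functional differencing," arXiv:2301.13736.

Honoré, B. E. and Tamer, E. (2006), "Bounds on parameters in panel dynamic discrete choice models," *Econometrica*, 74, 611–629.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015), "Minimax estimation of functionals of discrete distributions," *IEEE Transactions on Information Theory*, 61, 2835–2885.

Kannan, R. and Lovász, L. (1988), "Covering minima and lattice-point-free convex bodies," *Annals of Mathematics*, 128, 577–602.

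Lee, S. and Jung, S., "Debiased group lasso for multiple compositional data," with supplementary material.

Li, Z. and Wang, T. (2026), "Tree-aggregated compositional regression under measurement error," arXiv:2605.15469.

Lin, W., Shi, P., Feng, R., and Li, H. (2014), "Variable selection in regression with compositional covariates," *Biometrika*, 101, 785–797.

Philippon, P. (1986), "Lemmes de zéros dans les groupes algébriques commutatifs," *Bulletin de la Société Mathématique de France*, 114, 355–383.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

Shi, P., Zhang, A., and Li, H. (2016), "Regression analysis for microbiome compositional data," *The Annals of Applied Statistics*, 10, 1019–1040.

Shi, P., Zhou, Y., and Zhang, A. R. (2022), "High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis," *Biometrika*, 109, 405–420.

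Stefanski, L. A. and Carroll, R. J. (1987), "Conditional scores and optimal scores for generalized linear measurement-error models," *Biometrika*, 74, 703–716.

Tang, W., Fačevicová, K., Nordhausen, K., and Taskinen, S. (2026), "A critical comparison of handling zeros in high-dimensional compositional count data," arXiv:2605.22181.

Wu, Y. and Yang, P. (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zhao, H. and Wang, T. (2024), "Debiased high-dimensional regression calibration for errors-in-variables log-contrast models," arXiv:2409.07568.
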